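# RANDOM-SET TESTS CAN LEARN THEIR OWN GENE SCORES: SHARP CONDITIONS FOR A UNIFORMLY BEST ENRICHMENT TEST

Claude

*Autonomous unpublished manuscript*

A gene set can be tested for enrichment by counting selected genes or by averaging gene-level evidence, and neither method always wins. Random-set calibration conditions on the genome-wide list of scores, so the scoring rule may be learned from that list without affecting the level. We determine when this removes the trade-off. Let a category contain $m$ of $G$ genes and be enriched by a factor $1+\varepsilon$. An asymptotically uniformly most powerful test exists if and only if $G/(m\varepsilon^2)$ grows faster than a threshold set by the class of effects. The threshold is $\log\log G$ for a common Gaussian shift, $\sqrt{\log G}$ for an arbitrary distribution of positive shifts, and $\log G$ for decreasing $p$-value densities. Above it, an exact random-set test matches the Neyman–Pearson oracle, however rare or weak the effects. Below it, every test is powerless against some alternatives that the oracle detects easily. For a common shift we also find the exact constant, at which worst-case power jumps from the level of the test to that of the oracle.

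*Key words and phrases.* Adaptive testing, conditional testing, gene set enrichment, Grenander estimator, selection versus averaging, sparse mixtures.

**1. Introduction.** Newton et al. (2007) measure the enrichment of a functional category by comparing its mean gene score with that of a random set of the same size. Binary scores give Fisher's exact test on a selected list, and quantitative scores give an averaging test. In a Gaussian location model those authors show that each method beats the other somewhere, and they suggest using several methods together.

Their calibration has an unused freedom. Because it holds the list of scores fixed, it remains exact if the scoring rule is computed from the list. The list is also informative, since the altered genes outside a category show what altered genes inside it should look like. When does the genome contain enough information to settle the choice of method?

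Several lines of work bear on this question. Selecting a permutation test from the pooled order statistics is an old device [Hogg, Fisher and Randles (1975)], and rank tests with estimated scores are efficient at a fixed underlying density [Hájek (1962), Behnen and Neuhaus (1989)]. For gene sets, Efron and Tibshirani (2007) propose a statistic with good power across several scenarios, and Efron (2008) regresses category membership on gene scores. Donoho and Jin (2009) study thresholds chosen by higher criticism and obtain the optimal phase diagram for a classification problem. These results do not give oracle power uniformly over sparsity and effect size, or say when that is impossible.

Standard density estimation bounds do not answer the question either. The worst-case squared Hellinger rates are $G^{-2/3}$ for bounded monotone densities and $\log G/(G\log\log G)$ for Gaussian mixtures with bounded shifts [Chen and Wu (2026)]. At the corresponding thresholds below, these errors exceed the entire signal. We need an error that is small *relative to the distance from the null*.

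Section 2 identifies the ideal score and gives a tuning-free estimate. Section 3 states necessary and sufficient conditions for learning it well enough. Proofs are in the Appendix.

**2. Learning the score from the list.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$, fix a level $\alpha\in(0,1)$, and let $\bar\Phi(z_\alpha)=\alpha$.

Gene scores $s_1,\dots,s_G$ are independent, with density $\phi$ for an unaltered gene and $f_1$ for an altered one. Under the null hypothesis $P_f$ of no enrichment, each gene is altered with probability $\pi$, so all scores have density
$$f=(1-\pi)\phi+\pi f_1 .$$
Under the alternative $Q_f$, this probability is $\pi_C=(1+\varepsilon)\pi$ in a category $C$ of size $m$. Outside $C$ it is $(1-b\varepsilon)\pi$, where $b=m/(G-m)$, which keeps the system-wide rate at $\pi$. Throughout,
$$G\to\infty,\qquad m/G\to0,\qquad 0<\varepsilon=O(1),\qquad \pi_C\le 1/2 .$$
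All of $m$, $\varepsilon$, $\pi$ and $f_1$ may vary with $G$.

Define
$$w=1-\frac{\phi}{f},\qquad v=\int w^2f,\qquad \lambda^2=m\varepsilon^2v. \tag{1}$$
Then $|w|\le1$, $\int wf=0$ and $1+\varepsilon w\ge1/2$. Under $Q_f$ the scores have density $f(1+\varepsilon w)$ in $C$ and $f(1-b\varepsilon w)$ elsewhere. The quantity $\lambda$ is the strength of the enrichment signal.

To see the role of $w$, transform the scores by a fixed function $a$. Enrichment moves the category mean by $\varepsilon\int awf$, which is $\lambda\,\mathrm{corr}_f(a,w)$ null standard errors. For selection, $a(s)=1[s>k]$, this is proportional to the higher criticism functional. For averaging, $a(s)=s$, with a common shift $\delta$, the squared correlation tends to $\delta^2/(e^{\delta^2}-1)$ as $\pi\to0$. This is about $0.075$ at $\delta=2$.

The correlation equals one only for increasing affine functions of $w$. One such function is the posterior probability of alteration, which Newton et al. list among possible scores. By (1), however, estimating $w$ does not require separating $\pi$ from $f_1$.

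By *the list* we mean the scores without their gene labels. Given an estimate $\hat w$ computed from the list, with values in $[-1,1]$, use the gene scores
$$\hat\theta_g=\log\max\{1+\varepsilon\hat w(s_g),\,1/2\}. \tag{2}$$
The *random-set test* rejects for large $\sum_{g\in C}\hat\theta_g$. Its critical value comes from all subsets of size $m$, with randomization at the boundary, so its level is exactly $\alpha$. When $\varepsilon\to0$, all our results also hold with $\hat w(s_g)$ in place of (2).

There is a simple choice of $\hat w$. Let $p_g=\bar\Phi(s_g)$, and let $\hat\Lambda$ be the Grenander estimator of their density, that is, the left derivative of the least concave majorant of their empirical distribution function. Put
$$\hat w(s_g)=\max\{1-1/\hat\Lambda(p_g),\,-1\}. \tag{3}$$
Strimmer (2008) uses this density estimator for local false discovery rates. Formula (3) has no tuning parameter and is computed once for all categories.

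**3. Is there one best test? Three thresholds.** We consider three nested classes of densities $f$, each with an associated rate.

| Class | Altered genes | Rate |
|---|---|---|
| $\mathcal F_1$ | $f_1(s)=\phi(s-\delta)$, any $\delta>0$ | $L_1=\log\log G$ |
| $\mathcal F_2$ | $f_1(s)=\int\phi(s-\delta)\,dH(\delta)$, any distribution $H$ on $(0,\infty)$ | $L_2=\sqrt{\log G}$ |
| $\mathcal F_3$ | $f_1/\phi$ nondecreasing | $L_3=\log G$ |

The first is the location model of Newton et al., except that the alteration indicators are random rather than fixed. This makes the genes exchangeable under the null, as random-set calibration requires.

Write $\beta(f)$ for the power of a given test at $Q_f$. Write $\beta^*(f)$ for the power of the level $\alpha$ Neyman–Pearson test of $P_f$ against $Q_f$. This oracle knows $\pi$, $\pi_C$ and $f_1$. A test has *level $\alpha$ on $\mathcal F$* if it has level $\alpha$ under $P_f$ for every $f\in\mathcal F$.

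Call a signal strength $\lambda_0>0$ *hidden in $\mathcal F$* if, for every sequence of tests of level $\alpha$ on $\mathcal F$, there are $f_G\in\mathcal F$ with
$$\lambda\to\lambda_0,\qquad \beta^*(f_G)\to\Phi(\lambda_0-z_\alpha),\qquad \limsup\beta(f_G)\le\alpha .$$
The tests in this definition are arbitrary and may use $\varepsilon$ and $\lambda_0$. Finally, put
$$n=\frac{G}{m\varepsilon^2}.$$

THEOREM 1. *Fix $i\in\{1,2,3\}$.*

(a) *If $n/L_i\to\infty$, there is a random-set test of the form* (2) *such that*
$$\sup_{f\in\mathcal F_i}\{\beta^*(f)-\beta(f)\}\to0. \tag{4}$$
*For $i=3$ one may use* (3).

(b) *If $n/L_i$ does not tend to infinity, no sequence of tests of level $\alpha$ on $\mathcal F_i$ satisfies* (4).

(c) *If $n/L_i\to0$, every $\lambda_0>0$ is hidden in $\mathcal F_i$.*

In particular, when $m=o(G/\log G)$, the test based on (3) leaves no asymptotic power advantage to any valid competitor. This includes averaging, selection at a fixed or data-driven threshold, and every combination of them. It also covers categories with only a bounded number of altered genes, where normal approximations fail.

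In the location model the transition can be located exactly.

THEOREM 2. *Suppose that $n\lambda_0^2/\log\log G\to\gamma\in(0,\infty)$. If $\gamma<1$, then $\lambda_0$ is hidden in $\mathcal F_1$. If $\gamma>1$, a random-set test of the form* (2), *not depending on $\lambda_0$ or $\gamma$, has $\beta^*(f_G)-\beta(f_G)\to0$ along every sequence in $\mathcal F_1$ with $\lambda\to\lambda_0$.*

The proofs compare two amounts of information. The category carries information $\lambda^2$ about enrichment, while the list carries information $Gv=n\lambda^2$ about the shape of $w$. The latter must exceed the logarithm of the number of nearly uncorrelated shapes. A common shift allows about $\sqrt{\log G}$ shapes. A distribution of shifts allows exponentially many combinations of these. A decreasing density allows exponentially many combinations of $\log G$ scales of $p$-values.

**4. Discussion.** For categories that are small relative to the genome, the conflict between averaging and selection comes from fixing the score in advance. For sufficiently large categories a conflict remains among all tests. Such a category lets the oracle detect effects too faint for the genome to describe.

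The nasopharyngeal study of Newton et al. has $G=27{,}152$, so $\log G\approx10$. At twofold enrichment, $n\approx566$ for their antigen presentation category ($m=48$) and $n\approx18$ for immune response ($m=1494$). These figures are only indicative, since our results are asymptotic and we have not studied finite-sample power. Also, (4) concerns absolute differences in power, so it does not rank tests whose powers all tend to one.

The power results assume independent genes, a known null density, and the same $f_1$ inside and outside $C$. Exactness under the random-set null needs none of these. As with any random-set method, that exactness does not extend to repeated sampling of subjects when genes in a category are correlated [Goeman and Bühlmann (2007)].

## APPENDIX: PROOFS OF THEOREMS 1 AND 2

We write $\langle a,a'\rangle=\int aa'f$, $\|a\|^2=\langle a,a\rangle$ and $\|a\|_G^2=G^{-1}\sum_g a(s_g)^2$. The last notation is also used for vectors. Put $\Lambda=f/\phi\ge1/2$. Positive constants $K$ and $c$ may change from line to line, and $G$ is taken sufficiently large. Note that $n\to\infty$.

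**A.1. From estimation to power.** For $\theta\in\mathbb R^G$, let $\mu_\theta$ give an $m$-subset $R$ probability proportional to $\exp(\sum_{j\in R}\theta_j)$. This is rejective sampling [Hájek (1964)].

LEMMA A.1. *If the entries of $\theta,\theta'$ are uniformly bounded, then for every $d\in\mathbb R^G$,*
$$\mathrm{var}_\theta\Big(\sum_{j\in R}d_j\Big)\le Km\|d\|_G^2,\qquad \mathrm{TV}(\mu_\theta,\mu_{\theta'})^2\le Km\|\theta-\theta'\|_G^2 .$$

PROOF. The indicators $I_j=1[j\in R]$ have nonpositive covariances, by Newton's inequality $e_{m-2}e_m\le e_{m-1}^2$ for elementary symmetric polynomials. Their sum is constant, so
$$\mathrm{var}\Big(\sum_j d_jI_j\Big)=\sum_{j<k}|\mathrm{cov}(I_j,I_k)|(d_j-d_k)^2\le2\sum_jd_j^2\,\mathrm{var}(I_j).$$
Exchanging $j$ and $k$ shows that $EI_j\le K\,EI_k$. Hence $EI_j\le Km/G$, which gives the first bound.

With $d=\theta-\theta'$, the symmetrized Kullback–Leibler divergence is $\int_0^1\mathrm{var}_{\theta'+td}(\sum_Rd_j)\,dt$. Pinsker's inequality gives the second bound. $\square$

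LEMMA A.2. *Every event $A$ determined by the list satisfies $Q_f(A)\le KP_f(A)$.*

PROOF. Draw scores from $P_f$, and mark each gene independently with probability $(m/G)\{1+\varepsilon w(s_g)\}$. Marked and unmarked genes have densities $f(1+\varepsilon w)$ and $f(1-b\varepsilon w)$. Given exactly $m$ marks, the list therefore has its $Q_f$ law. Its likelihood ratio is
$$\Pr(m\text{ marks}\mid\text{list})/\Pr(m\text{ marks}).$$
Given the list, the count is a sum of independent Bernoulli variables with variance $\sigma^2\ge m/4$. Its characteristic function has modulus at most $e^{-\sigma^2(1-\cos t)}$, so the numerator is at most $K/\sqrt m$. The denominator is the modal probability of a binomial law with variance at most $m$, so it is at least $c/\sqrt m$. $\square$

LEMMA A.3. *Along a sequence in $\mathcal F_3$, suppose that $\lambda\to0$, or that*
$$\|\hat w-w\|_G^2=o_P(v)\quad\text{under }P_f. \tag{5}$$
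*Then the test* (2) *has $\beta^*-\beta\to0$. If $\varepsilon\to0$, so does the test with $\hat\theta_g=\varepsilon\hat w(s_g)$.*

PROOF. If $\lambda\to0$, the $\chi^2$ divergence of $Q_f$ from $P_f$ is at most $e^{(1+b)\lambda^2}-1$, and both powers tend to $\alpha$. Assume (5) from now on.

Given the list, the positions occupied by $C$ have law $\mu_0$ under $P_f$ and $\mu_\theta$ under $Q_f$, where
$$\theta=\log(1+\varepsilon w)-\log(1-b\varepsilon w).$$
Since $b\to0$, either choice of $\hat\theta$ satisfies
$$m\|\theta\|_G^2=O_P(\lambda^2),\qquad m\|\hat\theta-\theta\|_G^2=o_P(\lambda^2). \tag{6}$$
By Lemma A.2 this also holds under $Q_f$. Passing to subsequences leaves two cases.

*Bounded $\lambda$.* Let $Q'_f$ agree with $Q_f$ in $C$ and have density $f$ outside $C$. The $\chi^2$ divergence of $Q_f$ from $Q_f'$ is at most $e^{b\lambda^2}-1$, so
$$\mathrm{TV}(Q_f,Q'_f)\to0. \tag{7}$$
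The Neyman–Pearson test $\psi$ against $Q'_f$ thus has power $\beta^*+o(1)$ at $Q_f$.

This test is a symmetric function of the $m$ category scores. Its conditional level $\mu_0(\psi)$ is therefore a $U$-statistic, with null mean $\alpha$ and variance at most $m/G$ [Hoeffding (1948)]. So $\mu_0(\psi)\to\alpha$ in probability under $P_f$, and by Lemma A.2 under $Q_f$.

Our test $\hat\psi$ is most powerful for $\mu_0$ against $\mu_{\hat\theta}$. Comparing it with $\psi\min\{1,\alpha/\mu_0(\psi)\}$ gives $\mu_{\hat\theta}(\hat\psi)\ge\mu_{\hat\theta}(\psi)-o_P(1)$. By (6) and Lemma A.1, we may replace $\mu_{\hat\theta}$ by $\mu_\theta$. Taking expectations under $Q_f$ finishes this case.

*$\lambda\to\infty$.* Put $D(x)=\sum_g(1[g\in C]-m/G)x_g$. Under $Q_f$, direct calculation gives
$$ED(\theta)=m\varepsilon\langle w,\theta\rangle\ge c\lambda^2,\qquad \mathrm{var}\,D(\theta)\le K\lambda^2 .$$
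Let $d=\hat\theta-\theta$. The conditional mean of $D(d)$ given the list is $\int_0^1\mathrm{cov}_{t\theta}\{D(d),D(\theta)\}\,dt$. By (6) and Lemma A.1 this is $o_P(\lambda^2)$, and the conditional standard deviation is $o_P(\lambda)$. Hence $D(\hat\theta)\ge c\lambda^2/2$ with probability tending to one. By Chebyshev's inequality under $\mu_0$, the critical value is $O_P(\lambda)$. Thus $\beta\to1$. $\square$

**A.2. Decreasing densities.** The next proof uses geometric partitions, in the spirit of Birgé (1987).

LEMMA A.4. *For $f\in\mathcal F_3$ and $0<\tau\le1$, the estimate* (3) *satisfies, under $P_f$,*
$$E\|\hat w-w\|_G^2\le K\Big(\tau v+\frac{\log G}{\tau G}\Big).$$

PROOF. Work on the $p$-value scale, where the density $\Lambda$ and the score $w$ are nonincreasing. Let $F$ and $F_G$ be the true and empirical laws.

Partition $(0,1]$ into $2k$ cells $I_j=(t_{j-1},t_j]$ with probabilities $\omega_j\propto(1+\tau)^{\min(j,2k+1-j)}$. Choose $k=O(\tau^{-1}\log G)$ so that $\omega_1\le1/G$. For $3\le j\le2k-2$, put
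$$M_j=\sup_{y\ge t_{j-1}}\Big|\frac{F_G(t_{j-2},y]}{F(t_{j-2},y]}-1\Big|,\qquad M'_j=\sup_{x\le t_j}\Big|\frac{F_G(x,t_{j+1}]}{F(x,t_{j+1}]}-1\Big| .$$
Each ratio is a martingale as its interval shrinks. Doob's inequality gives $E(M_j^2+M_j'^2)\le K/(G\omega_j)$.

Recall that $\hat\Lambda(p)=\inf_{x<p}\sup_{y\ge p}F_G(x,y]/(y-x)$. For $p\in I_j$, the choices $y=t_{j+1}$ and $x=t_{j-2}$ give
$$\Lambda(t_{j+1})(1-M'_j)\le\hat\Lambda(p)\le\Lambda(t_{j-2})(1+M_j).$$
Both $1-w$ and $1-\hat w$ lie in $[0,2]$, so
$$e_j:=\sup_{I_j}|\hat w-w|\le w(t_{j-2})-w(t_{j+1})+2M_j+2M'_j .$$
Put $U_j=w(t_j)|w(t_j)|$. Using $(x-y)^2\le2(x|x|-y|y|)$ for $x\ge y$ and summing by parts,
$$\sum_j\omega_j\{w(t_{j-2})-w(t_{j+1})\}^2\le2\sum_j\omega_j(U_{j-2}-U_{j+1})\le K\tau\sum_j\omega_j|U_j|+\frac KG .$$
By monotonicity, $w^2\ge|U_j|$ throughout one of the two cells adjacent to $t_j$. Hence $\sum_j\omega_j|U_j|\le Kv$.

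The four end cells contribute at most $K/G$, so $E\sum_j\omega_je_j^2\le K(\tau v+k/G)$. Finally, $e_j^2\le4$ and
$$F_G(I_j)\le2\omega_j+\{F_G(I_j)-\omega_j\}^2/\omega_j,$$
where the last term has mean at most $1/G$. This gives the same bound for $E\sum_jF_G(I_j)e_j^2$. $\square$

**A.3. Gaussian shifts.** Put $T=\sqrt{2\log G}$, so that $\bar\Phi(T)\le1/G$. We estimate $w$ by minimizing
$$\Psi(a)=\frac1G\sum_g\{a(s_g)^2-2a(s_g)\}+2\int a\phi .$$

LEMMA A.5. *Let $\mathcal A$ be a nonrandom family of $N$ functions with values in $[-1,1]$, and let $a^*\in\mathcal A$. If $\hat w$ minimizes $\Psi$ over a possibly random subfamily containing $a^*$, then under $P_f$,*
$$\|\hat w-w\|_G^2\le K\|a^*-w\|^2+O_P\{\log(2N)/G\}.$$

PROOF. Both $\Psi(a)-\Psi(w)$ and $\|a-w\|_G^2$ have mean $\|a-w\|^2$. Their random summands, $(a-w)(a+w-2)$ and $(a-w)^2$, are bounded and have variance at most $16\|a-w\|^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-4e^{-x}$, both quantities lie within $\frac12\|a-w\|^2+K(\log N+x)/G$ of their mean, for all $a\in\mathcal A$. Now use $\Psi(\hat w)\le\Psi(a^*)$. $\square$

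LEMMA A.6. *For $i=1,2$ and $0<\tau\le1$, there is a family $\mathcal A$ of functions into $[-1,1]$, with $\log|\mathcal A|\le KL_i/\sqrt\tau$, such that every $f\in\mathcal F_i$ has*
$$\min_{a\in\mathcal A}\|a-w\|^2\le K(\tau^2v+1/G).$$

PROOF. Set $a=1$ on $s>T$ and $a=0$ on $s<-T$. These regions contribute at most $3/G$, because $(1-w)^2f\le2\phi$ everywhere and $f\le\phi$ on $s\le0$.

On $[-T,T]$, shifts $\delta>3T$ contribute at most $e^{-3T^2/2}$ to $\Lambda$. Hence
$$\Lambda(s)=1-d+\int_0^se^{\xi(y)}dy+O(1/G),\qquad e^{\xi(y)}=\pi\int_{\delta\le3T}\delta e^{\delta y-\delta^2/2}\,dH(\delta),$$
where $d=1-\Lambda(0)\in[0,1/2]$. The half-line $s\le0$ has $f$-probability at least $1/4$, and $|w|\ge d$ there. So $d^2\le4v$.

The function $\xi$ is convex, with slope in $[0,3T]$ and $\xi(0)\le0$. If $\xi(0)<-4T^2$, including the case $\xi\equiv-\infty$, the integral is $O(1/G)$ and we drop it. Otherwise $|\xi|\le7T^2$.

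Convex functions on an interval of length $l$, bounded by $B$ and $\Gamma$-Lipschitz, have a sup-norm $\tau$-net of logarithmic size at most $K\{(B+\Gamma l)/\tau\}^{1/2}$ whenever $\tau\le c(B+\Gamma l)$ [Guntuboyina and Sen (2013), Theorem 3.2, extending Bronshtein]. Here this is $KT/\sqrt\tau$. In $\mathcal F_1$ the function $\xi$ is affine, and a grid of slopes and intercepts has logarithmic size at most $K\log(T/\tau)$.

Take $\tilde\xi$ from the net. Take $\tilde d$ within $\tau d+1/G$ of $d$ from a geometric grid of $O(\tau^{-1}\log G)$ points. Put
$$\tilde\Lambda(s)=\max\Big\{\frac12,\ 1-\tilde d+\int_0^se^{\tilde\xi}\Big\},\qquad a=1-1/\tilde\Lambda .$$
Then $|\tilde\Lambda-\Lambda|\le K\tau(|\Lambda-1|+d)+K/G$. Consequently
$$|a-w|\le2|\tilde\Lambda-\Lambda|/\Lambda\le K\tau(|w|+d)+K/G.$$
Squaring and integrating proves the lemma. $\square$

PROOF OF THEOREM 1(a). It suffices to treat an arbitrary sequence $f_G$. By Lemma A.3 and a subsequence argument, we need only verify (5) when $\lambda$ is bounded away from zero. Then $Gv=n\lambda^2\ge cn$. Take $\tau=(L_i/n)^{1/2}$. Lemma A.4 gives (5) for $i=3$, and Lemmas A.5 and A.6 give it for $i=1,2$. $\square$

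**A.4. Lower bounds.** Fix $\lambda_0>0$ and $\rho\in(0,1)$. Put $v_0=\lambda_0^2/(m\varepsilon^2)$, so that $Gv_0\to\infty$. We use $N\le G$ members $f^{(j)}=(1+h_j)\phi$ of the class, satisfying
$$\int h_j^2\phi=v_0,\qquad \int h_jh_k\phi\le\rho v_0\ \ (j\ne k),\qquad\int h_j^4\phi\le v_0G^{-1/3}. \tag{8}$$

LEMMA A.7. *Assume* (8) *and $Gv_0\le2(1-2\eta)\log N$ for a fixed $\eta>0$. Then $\lambda\to\lambda_0$ and $\beta^*(f^{(j)})\to\Phi(\lambda_0-z_\alpha)$, uniformly in $j$. Every test of level $\alpha$ on these densities has*
$$\min_j\beta(f^{(j)})\le\alpha+(e^{\rho\lambda_0^2}-1)^{1/2}+o(1).$$

PROOF. Write $P_j$ and $E_j$ for the null law and expectation at $f^{(j)}$, and $w_j=h_j/(1+h_j)$. Since $1+h_j\ge1/2$, Cauchy–Schwarz gives, for all $j,k$,
$$E_j(w_jw_k)=\int h_jh_k\phi+O(v_0G^{-1/6}),\qquad E_j(w_j^2w_k^2)\le8v_0G^{-1/3}. \tag{9}$$
Taking $k=j$ shows that $\lambda\to\lambda_0$.

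By (7) we may use the alternatives $Q'$, whose likelihood ratios are $V_j=\prod_{g\in C}\{1+\varepsilon w_j(s_g)\}$. Since $m\varepsilon^4E_jw_j^4\to0$, Taylor expansion and Lyapunov's theorem show that $\log V_j$ is asymptotically $N(-\lambda_0^2/2,\lambda_0^2)$ under $P_j$. Le Cam's third lemma gives the limit of $\beta^*$.

Now draw $J$ uniformly, draw the data from $P_J$, and draw $J'$ from the posterior distribution of $J$. This posterior depends only on the list.

*The list does not identify $J$.* Let $Y_j=\prod_g\{1+h_j(s_g)\}$. Splitting according to whether $Y_j\le N^{1-\eta}$, and using the fact that posterior probabilities sum to one, gives
$$\Pr(J=J')\le N^{-\eta}+\max_jP_j(Y_j>N^{1-\eta}).$$
Expanding $(1+h)\log(1+h)$ and using (8),
$$E_j\log Y_j=(1+o(1))Gv_0/2\le(1-2\eta+o(1))\log N .$$
The variance of $\log Y_j$ is at most $Gv_0\le 2\log N$, because $(1+h)\log^2(1+h)\le h^2$. Chebyshev's inequality gives $\Pr(J=J')\to0$.

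*Truncation.* Let a bar denote the average over all genes, and fix $\tau>0$. Let $A_j$ be the event that
$$m\varepsilon\,\overline{w_j}\le\tau\qquad\text{and}\qquad\overline{w_jw_k}\le E_j(w_jw_k)+\tau v_0\quad\text{for all }k .$$
Under $P_j$, the variable $m\varepsilon\overline{w_j}$ has mean zero and variance $O(m/G)$.

For the other conditions, use $Ee^{tX}\le\exp(tEX+e^tEX^2)$, valid for $|X|\le1$ and $t\ge0$, with $t=\frac13\log G$. By (9), each condition fails with probability at most $\exp\{Gv_0(8-\frac\tau3\log G)\}=o(1/G)$. Thus $P_j(A_j)\to1$. Since $E_jV_j^2$ is bounded, $E_j(V_j1_{A_j})\to1$, uniformly in $j$.

*Second moment.* Put $V=E(V_J1_{A_J}\mid\text{data})$. The average power over $j$ is at most $\alpha+\{E(V-1)^2\}^{1/2}+o(1)$, and $EV\to1$. Also $EV^2=E(V_JV_{J'}1_{A_J\cap A_{J'}})$.

Given $J$, $J'$ and the list, the category occupies a uniform $m$-subset. Maclaurin's inequality bounds the mean product of nonnegative numbers over such subsets by the $m$th power of their mean. Hence
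$$\begin{aligned}EV^2&\le E\Big[1_{A_J\cap A_{J'}}\big\{\overline{(1+\varepsilon w_J)(1+\varepsilon w_{J'})}\big\}^m\Big]\\&\le e^{2\tau+(\rho+\tau)\lambda_0^2+o(1)}+K\Pr(J=J').\end{aligned}$$
Let $G\to\infty$ and then $\tau\to0$. $\square$

LEMMA A.8. *If $Gv_0\le2\log G$, then* (8) *can be achieved in $\mathcal F_1$ with $\log N=(\frac12+o(1))L_1$, and in $\mathcal F_i$, $i=2,3$, with $\log N\ge c_\rho L_i$. The number $N$ does not depend on $\lambda_0$.*

PROOF. Fix a large $D$. For the Gaussian classes, let $r_l(s)=e^{\delta_ls-\delta_l^2/2}$, where $\delta_l=lD\le(\frac18\log G)^{1/2}$. For $\mathcal F_3$, let $r_l(s)=t_l^{-1}1[\bar\Phi(s)\le t_l]$, where $t_l=e^{-lD^2}\ge G^{-1/2}$. The index ranges over $1\le l\le M$, with $M\asymp\sqrt{\log G}$ and $M\asymp\log G$, respectively.

Let $u_l$ be $r_l-1$ normalized in $L^2(\phi)$. In both cases direct integration gives
$$0\le\int u_lu_{l'}\phi\le2e^{-D^2|l-l'|/2},\qquad\int u_l^4\phi\le KG^{1/2}.$$
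Choose $D$ so that the off-diagonal row sums of these inner products are at most $\rho/2$.

For a set $S$ of $k$ indices, let $h_S$ be the positive multiple of $\sum_{l\in S}u_l$ with $\int h_S^2\phi=v_0$. The multiplier is at most $\sqrt{v_0/k}$. Therefore $\int h_S^4\phi\le Kv_0^2k^2G^{1/2}\le v_0G^{-1/3}$, and
$$\int h_Sh_{S'}\phi\le v_0\{|S\cap S'|/k+\rho/2\}.$$
The density $(1+h_S)\phi$ is a mixture of $\phi$ and the $r_l\phi$, with $\pi\le\sqrt{kv_0}\to0$.

For $\mathcal F_1$, use the $M$ singletons. For the other classes, form $k=\lfloor M/q\rfloor$ blocks of $q=\lceil4^{2/\rho}\rceil$ indices, and let $S$ contain one index from each block. A given $S$ shares more than $\rho k/2$ indices with at most $2^kq^{k-\rho k/2}$ of the $q^k$ choices. Greedy selection, as in the Gilbert–Varshamov bound, gives $2^k$ sets with pairwise intersections of size at most $\rho k/2$. $\square$

PROOF OF THEOREM 1(b), (c) AND OF THEOREM 2 FOR $\gamma<1$. For (b), pass to a subsequence on which $n/L_i$ is bounded, and fix $\rho<\phi(z_\alpha)^2$. For sufficiently small fixed $\lambda_0$, we have both $Gv_0=n\lambda_0^2\le\log N$ and
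$$(e^{\rho\lambda_0^2}-1)^{1/2}<\Phi(\lambda_0-z_\alpha)-\alpha.$$
Lemmas A.7 and A.8 then rule out (4).

In the other two cases, the lemmas apply to the given $\lambda_0$ for every fixed $\rho$. Letting $\rho$ decrease to zero sufficiently slowly shows that $\lambda_0$ is hidden. $\square$

**A.5. The sharp constant.** It remains to prove (5) in $\mathcal F_1$ when $\gamma>1$. Put $\ell=\log T$, so that $Gv\sim2\gamma\ell$. We construct $T\ell^{O(1)}$ candidate scores, each with an assigned *position*. For the true $f$ we find a candidate $a^*$ and an interval $W$ such that
$$\|a^*-w\|^2=o(v),\qquad\int_{W^c}w^2f\le K/G. \tag{10}$$
The estimator first locates $W$ and then minimizes $\Psi$ nearby.

*Shifts $\delta\le T/2-\ell$.* Let $u_\delta(s)=(e^{\delta s-\delta^2/2}-1)/(e^{\delta^2}-1)^{1/2}$, with $u_0(s)=s$. Uniformly in this range,
$$\sup_{|s-2\delta|\le\ell+1}\frac{\ell\,|u_\delta(s)|}{\sqrt G}\to0,\qquad\int_{|s-2\delta|>\ell-1}u_\delta^2\phi\le e^{-c\ell^2}. \tag{11}$$

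For $\delta\ge1$, the first claim follows from $|u_\delta|\le Ke^{\delta(\delta+\ell+1)}$ on that interval and $\sqrt G=e^{T^2/4}$. The second follows from $u_\delta^2\phi\le K\{\phi(s-2\delta)+e^{-\delta^2}\phi(s)\}$, treating $\delta\le\ell/4$ and $\delta>\ell/4$ separately. For $\delta\le1$, use $|u_\delta(s)|\le Ke^{2|s|}$. The inner products $\int u_\delta u_{\delta'}\phi=(e^{\delta\delta'}-1)/\{(e^{\delta^2}-1)(e^{\delta'^2}-1)\}^{1/2}$ also show that $\delta\mapsto u_\delta$ is uniformly continuous in $L^2(\phi)$.

Take as candidates
$$t\,u_\delta(s)\,1[|s-2\delta|\le\ell],\qquad\delta\in\ell^{-1}\mathbb Z\cap[0,T/2-\ell],\quad t\sqrt G\in\{1,\dots,\lfloor\ell\rfloor\},$$
with position $2\delta$.

The true density is $(1+t_0u_\delta)\phi$ for some $t_0>0$. The integral $\int t^2u_\delta^2(1+tu_\delta)^{-1}\phi$ increases on $0\le t\le t_0$ and equals $v$ at $t_0$. By (11) it is $t^2(1+o(1))$ for $t\le\min(t_0,\ell/\sqrt G)$. Since $v\asymp\ell/G$, it follows that $t_0^2\sim v$. Round $\delta$ and $t_0$ down to their grids. By (11) and uniform continuity, (10) holds with $W=[2\delta-\ell-1,2\delta+\ell+1]$.

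*Shifts $\delta>T/2-\ell$.* For any $k$, Cauchy–Schwarz gives
$$\pi\{\bar\Phi(k-\delta)-\bar\Phi(k)\}=\int_k^\infty wf\le\big[v\{\bar\Phi(k)+\pi\bar\Phi(k-\delta)\}\big]^{1/2}.$$
At $k=\delta$, where $\bar\Phi(k)\le G^{-1/5}$, this yields $\pi\le G^{-1/2}$. At $k=T$ it yields $\pi\bar\Phi(T-\delta)\le Kv$.

Put $B=\log\pi+\delta T-\delta^2/2$. Since $\pi\bar\Phi(T-\delta)\ge e^B\bar\Phi(T)\ge ce^B/(GT)$, we have $B\le2\ell$.

As before, replacing $w$ by 1 on $s>T$ costs at most $2/G$. For $y=T-s\ge0$, put
$$\sigma(y)=\frac{e^{B-\delta y}}{1+e^{B-\delta y}},\qquad\kappa=2\delta-T+3\ell>\ell .$$
Since $\Lambda=1-\pi+e^{B-\delta y}$, we have $|w-\sigma|\le4\pi\le4/\sqrt G$ and
$$\sigma^2f\le e^{2B-2\delta y}\phi\le G^{-1}\exp(2B-\kappa y+3\ell y-y^2/2). \tag{12}$$

If $B\le-\ell^2$, the integral of (12) over $y\ge0$ is at most $K/G$, and we take $a^*=1[s>T]$. Otherwise $\delta\le3T$, so $\kappa\le6T$. The integral of (12) over $y>\ell^3/\kappa$ is then at most $KG^{-1}e^{4\ell-\ell^3+9\ell^2/2}\le1/G$.

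Accordingly, take as further candidates $1[s>T]$ and
$$1[s>T]+\sigma(T-s)\,1[0\le T-s\le\ell^3/\kappa],$$
all with position $T$. Here $B$ ranges over a grid of mesh $1/\ell$ in $[-\ell^2,2\ell]$, and $\kappa$ over the numbers $\ell(1+\ell^{-4})^j\le6T$, $j\ge0$. There are $O(\ell^8)$ such candidates.

Rounding the true $B$ and $\kappa$ down changes $B-\delta y$ by $O(1/\ell)$ on the retained range, and so changes $\sigma$ by a factor $1+O(1/\ell)$. Thus (10) holds with $W=[T-\ell^2,\infty)$.

*The estimator.* Discard candidates with $\int a^2\phi>\ell^{3/2}/G$. The candidate $a^*$ survives, because $\phi\le2f$. All candidates take values in $[-o(1),1]$. Let $\tilde a$ maximize
$$S(a)=\sum_g\log\{1+a(s_g)\}-G\int a\phi .$$
Let $\hat w$ minimize $\Psi$ among candidates positioned within $3\ell^2$ of $\tilde a$.

Let $x_0$ be $2\delta$ in the first range of shifts and $T$ in the second. Call a candidate *remote* if its position is more than $2\ell^2$ from $x_0$. A remote candidate vanishes on $W$. Every candidate satisfies
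$$\|a\|^2=\int a^2\phi+\langle a^2,w\rangle\le\ell^{3/2}/G+\|a\|\sqrt v,$$
so $\|a\|\le K\ell^{3/4}/\sqrt G$. For remote $a$, (10) therefore gives
$$Ee^{S(a)}\le e^{G\langle a,w\rangle}\le e^{K\ell^{3/4}} .$$
There are $e^{\ell+O(\log\ell)}$ candidates. By Markov's inequality and a union bound, the largest remote value of $S$ is at most $(1+o_P(1))\ell$.

On the other hand, $\log(1+a^*)\ge a^*-(\frac12+o(1))a^{*2}$, so
$$ES(a^*)\ge G\{\langle a^*,w\rangle-(\tfrac12+o(1))\|a^*\|^2\}=(\gamma+o(1))\ell .$$
The variance of $S(a^*)$ is $O(\ell)$. Since $\gamma>1$, the maximizer $\tilde a$ is not remote, with probability tending to one.

On that event, the second minimization includes $a^*$ and uses only candidates within $5\ell^2$ of $x_0$. These form a nonrandom family of size $\ell^{O(1)}$. Lemma A.5 gives
$$\|\hat w-w\|_G^2\le o(v)+O_P(G^{-1}\log\ell)=o_P(v).$$
Lemma A.3 completes the proof of Theorem 2. $\square$
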